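# ANCHOR, LOCALIZE, AND BALANCE: STRATIFYING THE OUTPUTS OF A DIFFUSION MODEL WITHOUT EXTRA EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marginal-preserving samplers for diffusion models usually stratify the inputs of a batch. They help only when the chosen strata predict the outputs. We prove that the outputs can be stratified directly, without knowing their distribution or the categories of interest, and with no additional model evaluation. Our sampler uses earlier outputs as a surrogate model and selects denoising noises that balance the surrogate's posterior increments across the batch. For any network, each trajectory keeps its exact law, and expected category coverage is at least $\beta$ times that of independent sampling, for any prescribed $\beta<1$. For an accurate network, one batch satisfies an oracle inequality against all multiscale partitions of the output space, with no dependence on the ambient dimension. Up to logarithms, $M$ outputs have total count variance $k+M\varepsilon^2$ over $k$ unknown separated categories, where $\varepsilon^2$ is the sampler's Kullback–Leibler error. Sums of Lipschitz observables have variance $M^{1-2/d}+M\varepsilon^2$ in intrinsic dimension $d\ge3$. Every term in these two rates is necessary. In contrast, every model-independent coupling of the noises has count variance of order $M$ on some distribution with four atoms.

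## 1 INTRODUCTION

Generated protein designs are screened in finite batches, so the composition of a batch matters as well as the quality of each design. Anonymous (2027) address this with Exploration via Marginal-Preserving Stratification (EMPS), which stratifies a scaffold layout and one coordinate of the denoising noise. EMPS keeps each trajectory's law, needs no further model evaluations, and cannot lower expected coverage. Its benefit, however, depends on how much the strata reveal about the final category. Their Appendices E.6, E.7 and E.10 identify this dependence and leave its size open.

We ask whether a sampler under the same cost and marginal constraints can *guarantee* the benefit of stratification. Two obstacles arise. **Unknown strata**: the right strata are regions of an output distribution that is available only through the network. **Unknown influence**: the effect of a noise vector on the final output is normally measured by rollouts or derivatives, which cost evaluations.

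We introduce Anchored Tournament Sampling (ATS), which has three components. **Anchoring** treats earlier outputs as the atoms of a surrogate distribution, whose posterior is an explicit softmax. **Localization** restricts this posterior to a shrinking set of anchors. **Balancing** lets every trajectory draw many candidate transitions and chooses among them fairly, so that the posterior increments nearly cancel across the batch.

We make three contributions:

- **A dimension-free oracle inequality.** Theorem 2 bounds the variance of every bounded observable in terms of the best multiscale partition of the output space. No smoothness, density or manifold assumption is made.
- **Guarantees for inexact networks.** Marginals are exact for any network (Theorem 1). Inaccuracy adds a variance term linear in the Kullback–Leibler error.
- **Matching lower bounds.** The category and Lipschitz rates, and the dependence on the error, are optimal up to logarithms. Model-independent noise couplings cannot attain them (Proposition 4).

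## 2 RELATED WORK

**Batch coordination in diffusion models.** Particle guidance repels trajectories from one another (Corso et al., 2024), and divergence-free interactions aim to do so while keeping marginals (Vinograd et al., 2026). Antithetic and repulsive initial noises keep marginals exactly (Jia et al., 2025; 2026). Randomized quasi-Monte Carlo inputs give fast rates under regularity conditions (Chen & Yu, 2026), and can beat our rates for smooth observables in fixed dimension. Proposition 4 shows that no model-independent input coupling has a gain uniform in the dimension. EMPS is our starting point, and we adopt its cost and marginal constraints.

**Stratification of Markov chains.** Array-RQMC and sequential quasi-Monte Carlo coordinate trajectories at every step (L'Ecuyer et al., 2008; Gerber & Chopin, 2015). They are the closest algorithmic precedents. They sort particles in the state space or along a supplied low-dimensional summary (Chopin & Gerber, 2017). ATS builds its summaries from its own outputs, and its rate depends on the geometry of those outputs.

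**Balancing and approximation tools.** Our sign walk is an instance of Bansal's (2019) sub-isotropic rounding, with the ridge covariance that appears in the Gram–Schmidt walk design (Harshaw et al., 2024). Repeated halving is used by Dwivedi & Mackey (2024) and Bansal & Jiang (2025). We also use optimal design weights (Kiefer & Wolfowitz, 1960) and nested localization in the manner of Lepski (1991). Lemma 10 is a truncated second-moment estimate of the kind used for smoothed empirical measures (Goldfeld et al., 2020). The new step is to show that the surrogate's increments reproduce an arbitrary observable along the true trajectory, with an error that is local and dimension-free.

## 3 METHOD

### 3.1 Output-stratification problem

Let $\mu$ be a probability measure on the closed unit ball $\mathbb B\subset\mathbb R^D$. We index diffusion time by the signal-to-noise ratio. Fix a grid $0=t_0<\dots<t_S=T$ with $h_s=t_{s+1}-t_s\le1+t_s$. The *ideal path law* $\mathbb P^*$ is the law of $(Y_0,\dots,Y_S,X)$, where

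$$X\sim\mu,\qquad Y_s=t_sX+B_s,$$

and $B_s$ is an independent standard Brownian motion read at time $t_s$. The sequence $Y$ is Markov, with kernels $P_s^*$. Given the path up to step $s$, the posterior of $X$ is proportional to $e^{\ell_s(x)}\mu(dx)$, where

$$\ell_s(x)=\langle x,Y_s\rangle-t_s|x|^2/2 .$$

We seek $M\ge2$ outputs $X^1,\dots,X^M$ for which $\operatorname{Var}\sum_i f(X^i)$ is small, for an observable $f$ that the sampler never sees.

### 3.2 Frozen sampler and its error

The frozen sampler starts at $Y_0=0$. One model evaluation at $(s,Y_s)$ returns a transition law $P_s(Y_s,\cdot)$. Drawing from that law requires no further evaluation. The standard example is $\mathcal N(Y_s+h_sb_s(Y_s),h_sI)$, with $b_s$ the clean prediction. A tail kernel, which may include further denoising, maps $Y_S$ to an output $X\in\mathbb B$.

Write $\mathbb P$ for the resulting path law and $\nu$ for its output law. Our only measure of accuracy is

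$$\varepsilon^2=\mathrm{KL}(\mathbb P^*\,\|\,\mathbb P).$$

The algorithm uses neither $\mu$ nor $\varepsilon$. We assume ideal real arithmetic. The notation $\lesssim$ hides absolute constants.

### 3.3 ATS overview

Fix $\beta\in[1/2,1)$. The first trajectory is sampled normally, and the rest are generated in *waves*. When $N$ outputs are available, they become the anchors $x_1,\dots,x_N$ of a wave of $m=\min(N,M-N)$ new trajectories. These advance together, with one tournament per step. Their tails are run independently.

Set

$$L=\log\big(3MS(1+T)\big),\qquad \rho_l=100\sqrt L\,2^{-l},\qquad r_l=\frac{\rho_l}{10^6L}.$$

Step $s$ has *level* $l$ if $4^l\le1+t_s<4^{l+1}$. Let $J$ be the level of $S$, let $s_l$ be the first step of level $l$, and put $s_{J+1}=S$. *Block* $l$ consists of the steps $s_l\le s<s_{l+1}$. Then $J\le L$ and

$$4^l-1\le t_s\le8\cdot4^l\qquad(s_l\le s\le s_{l+1}).\tag{1}$$

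### 3.4 Localized posterior increments

**Localization.** Each trajectory starts with $A_0=\{1,\dots,N\}$ and $z_0=x_1$. At step $s_l$, for $l\ge1$, let $z_l$ be an anchor indexed by $A_{l-1}$ that maximizes $\ell_{s_l}$. Set

$$A_l=\{j\in A_{l-1}:|x_j-z_l|\le\rho_l\}.$$

Let $q_s^l\in\mathbb R^N$ be the probability vector on $A_l$ proportional to $e^{\ell_s(x_j)}$.

**Groups and features.** At level $l$, choose a maximal set of anchors with pairwise distances greater than $r_l$, and call them centers. Assign each anchor to a center within distance $r_l$. For the resulting groups $G$, define

$$\|v\|_l=\|v\|_1+\Big(\sum_G|G|\sum_{j\in G}v_j^2\Big)^{1/2}.$$

For $s$ in block $l$, put $a_s=10^6L\,2^{-l}\sqrt{h_s}$ and

$$\phi_s=(q^l_{s+1}-q^l_s)\,\mathbf 1\{\|q^l_{s+1}-q^l_s\|_l\le a_s\}.\tag{2}$$

This vector can be computed for any candidate $Y_{s+1}$ without the model. Appendix B constructs a linear map $\Lambda_l$ from the anchors alone, and an encoded feature $\tilde\phi_s$, such that

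$$|\tilde\phi_s|\le a_s,\qquad\langle g,\phi_s\rangle=\langle\Lambda_lg,\tilde\phi_s\rangle\quad\text{for all }g\in\mathbb R^N.\tag{3}$$

### 3.5 Balanced tournaments

At step $s$, each trajectory draws a list of $2^{\lceil\log_2M\rceil}$ independent candidates from its transition law. The lists are then halved repeatedly until one candidate remains in each.

In one round, let $v_i$ be the mean of $\tilde\phi_s$ over the first half of list $i$, minus its mean over the second half, divided by $2a_s$. Thus $|v_i|\le1$. Start a process at the center of $[-1,1]^m$ and freeze each coordinate when it reaches $\pm1$. The unfrozen coordinates move as a Brownian motion with covariance

$$U=(I+\gamma V)^{-1},\qquad\gamma=1/\beta-1,\tag{4}$$

where $V$ is the Gram matrix of their vectors $v_i$. Trajectory $i$ keeps its first half if its final sign is $+1$, and its second half otherwise.

### 3.6 Exact paths and the oracle inequality

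**Theorem 1 (Guarantees for every network).** *ATS uses the same number of model evaluations as independent sampling. Its paths $W^1,\dots,W^M$ satisfy:*

1. *Each $W^i$ has law $\mathbb P$.*
2. *$\operatorname{Var}\sum_iF(W^i)\le\beta^{-1}M\operatorname{Var}_{\mathbb P}F$ for every square-integrable $F$.*
3. *An event of $\mathbb P$-probability $p$ is missed by all paths with probability at most $(1-p)^{\beta M}$.*

*The same statements, with the appropriate batch size, hold for any initial run of waves and for one wave conditional on its predecessors.*

Since $1-x^\beta\ge\beta(1-x)$, expected coverage under any fixed category map is at least $\beta$ times that of independent sampling.

Now fix a Borel function $f:\mathbb B\to[0,1]$. Let $o(x,r)$ be its oscillation (supremum minus infimum) over the points within distance $r$ of $x$. For each $l\le J$, let $\mathcal P_l$ be any finite Borel partition of $\mathbb B$ into cells of diameter at most $r_l$. Let $\omega_l(C)$ be the oscillation of $f$ on the $10\rho_l$-neighborhood of $C$. Define

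$$\Phi_l=\sum_{C\in\mathcal P_l}\min\{1,M\mu(C)\}\,\omega_l(C)^2,\qquad\Phi=\sum_{l=0}^J\Phi_l .$$

**Theorem 2 (Output stratification).** *For every $D$, $\mu$, frozen sampler, observable $f$ and choice of partitions,*

$$\operatorname{Var}\sum_{i=1}^Mf(X^i)\ \lesssim\ \frac{L^6}{1-\beta}\big(\Phi+M\varepsilon^2\big)+M\!\int o(x,2\rho_J)^2\,\mu(dx)+1 .$$

In $\Phi$, each cell is charged for at most one sample, however many it receives. This is the order of the rounding error incurred by someone who knows the cell masses and allocates samples accordingly. The integral accounts for detail that is still unresolved when the independent tails begin.

The proof writes $f(X)$ as a sum of centered surrogate increments plus a residual. The tournaments balance the increments. Appendices C and D show that the residual is small.

## 4 RATES AND OPTIMALITY

### 4.1 Categories and intrinsic dimension

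**Corollary 3.** *The following bounds hold, with constants independent of $D$.*

1. *Suppose $\mu$ is carried by $k$ Borel sets at pairwise distance at least $\Delta$, each of diameter at most $10^{-8}\Delta/L$. Let $N_c$ count the outputs whose nearest set is $c$. If $T\ge10^8L/\Delta^2$, then*
$$\sum_c\operatorname{Var}N_c=O_\beta\big(L^7k+L^6M\varepsilon^2\big).$$
2. *Suppose $d\ge3$ and, for $M^{-1/d}\le r\le1$, the support of $\mu$ is covered by $Ar^{-d}$ sets of diameter at most $r$. If $T\ge M$, every $1$-Lipschitz $f:\mathbb B\to[0,1]$ has*
$$\operatorname{Var}\sum_if(X^i)=O_{\beta,A}\big(L^8M^{1-2/d}+L^6M\varepsilon^2\big).$$
3. *Suppose $d\ge2$ and every ball of radius $r\le1$ centered in the support has mass at least $r^d/A$. Suppose the $r$-neighborhood of the boundary of a Borel set $E$ has mass at most $Ar$ for all $r>0$. If $T\ge M^2$, the number of outputs in $E$ has variance*
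$$O_{\beta,A,d}\big(L^7M^{1-1/d}+L^6M\varepsilon^2\big).$$

Under independent sampling, each of these variances can have order $M$. Part 1 also controls duplicates. With marginals fixed, the expected number of same-category pairs equals a constant plus $\frac12\sum_c\operatorname{Var}N_c$.

### 4.2 Lower bounds

**Proposition 4.** *Consider batch samplers with exact marginals.*

1. *If all $k$ expected category counts lie in $\mathbb Z+\frac12$, then $\sum_c\operatorname{Var}N_c\ge k/4$.*
2. *(Bakhvalov, 1959.) If the output law is uniform on a fixed $d$-dimensional cube, some $1$-Lipschitz observable has variance $\Omega(M^{1-2/d})$.*
3. *Suppose a procedure has exact path marginals for every frozen sampler, and evaluates that sampler only along the trajectories it returns. For every $\theta\in(0,1)$, there is a sampler for a two-atom $\mu$ with $\varepsilon^2\le\theta$ and count variance at least $M\theta/20$.*
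4. *Let $D\ge2M$, and fix any model-independent coupling of the random inputs of $M$ trajectories. There is a four-atom $\mu$ for which the standard sampler, with exact clean predictions, has a category count of variance at least $M/8$.*

### 4.3 The accuracy term

Theorem 2 needs only the usual kind of diffusion accuracy bound. Consider the standard sampler with an exact posterior tail and $h_s\le\eta(1+t_s)$. Let $e(t)$ be the minimum mean squared error for $X$ at time $t$. Girsanov's theorem gives

$$2\varepsilon^2\le\sum_sh_s\,\mathbb E^*\big|b_s(Y_s)-\mathbb E^*[X\mid Y_s]\big|^2+\sum_sh_s\big(e(t_s)-e(t_{s+1})\big).$$

By summation by parts, the last sum is at most $\eta(1+\int_0^Te)$. The integral equals $2I(X;Y_S)$ (Guo et al., 2005), which is at most $2\log k$ for $k$ atoms.

In the example of Proposition 4(4), taking $\eta=1/M$ and $T$ a large multiple of $\log M$ therefore gives ATS a count variance of $O_\beta(\log^7M)$.

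## 5 DISCUSSION

The large gain proved here is in batch composition. We do not prove a gain in the number of distinct categories; Theorem 1 only retains a $\beta$ fraction of it. That quantity has limited room to improve. Exact marginals cap a category's hitting probability at $\min(1,Mp)$, which is at most $e/(e-1)$ times its independent value.

The constants and logarithms are large, and Theorem 2 is informative only when $\varepsilon^2$ is small compared with $L^{-6}$. We make no claim about batches of size 100 or about running time outside the model. Theorem 2 concerns Euclidean diffusion and does not cover rotational noise or reward-based resampling.

## 6 CONCLUSION

An accurate diffusion sampler can stratify its own output distribution using only its earlier outputs. It keeps every trajectory's law and spends no additional model evaluations. The resulting category and Lipschitz rates are optimal up to logarithms in every ambient dimension.

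## REFERENCES

- Anonymous. Steer, select, and stratify: Training-free sampling for protein motif scaffolding. ICLR 2027 submission.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. *SODA*, 2025.
- J. Chen and Y. Yu. Diffusion quasi-Monte Carlo. arXiv:2608.11055, 2026.
- N. Chopin and M. Gerber. Sequential quasi-Monte Carlo: Introduction for non-experts, dimension reduction, application to partly observed diffusion processes. arXiv:1706.05305, 2017.
- G. Corso, Y. Xu, V. De Bortoli, R. Barzilay, and T. Jaakkola. Particle guidance: Non-I.I.D. diverse sampling with diffusion models. *ICLR*, 2024.
- R. Dwivedi and L. Mackey. Kernel thinning. *JMLR*, 2024.
- M. Gerber and N. Chopin. Sequential quasi Monte Carlo. *JRSS B*, 2015.
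- Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.
- D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- C. Harshaw, F. Sävje, D. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
- J. Jia, S. Liu, B. Song, W. Yuan, L. Shen, and G. Wang. Antithetic noise in diffusion models. arXiv:2506.06185, 2025.
- J. Jia, L. Shen, and G. Wang. Couple to control: Joint initial noise design in diffusion models. arXiv:2605.11311, 2026.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- P. L'Ecuyer, C. Lécot, and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 2008.
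- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.
- G. Vinograd, I. Achituve, and E. Fetaya. Diverse sampling in diffusion models with divergence-free particle guidance. arXiv:2605.06553, 2026.
- L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

**Appendix guide.** Appendix A proves Theorem 1. Appendix B constructs the encoding. Appendix C compares the surrogate with the ideal diffusion. Appendix D proves Theorem 2, and Appendix E proves the results of Section 4.

## A TOURNAMENTS AND EXACT MARGINALS

### A.1 One round

**Lemma 5.** *The signs $\xi_i$ generated by (4) have mean zero and satisfy:*

- *(a) $\mathbb E(\sum_i\xi_ic_i)^2\le\beta^{-1}\sum_ic_i^2$ for all real $c_i$.*
- *(b) $\mathbb E\prod_i(d_i+\xi_ic_i)^\beta\le\prod_id_i^\beta$ whenever $|c_i|\le d_i$.*
- *(c) $\mathbb E\langle u,\sum_i\xi_iv_i\rangle^2\lesssim L|u|^2/(1-\beta)$ for every vector $u$.*

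*Proof.* We have $U\preceq I$ and $U_{ii}\ge1/(1+\gamma|v_i|^2)\ge\beta$. Hence $U\preceq\beta^{-1}\operatorname{diag}U$.

The walk $\xi(\tau)$ is a bounded martingale. From any state, each coordinate has expected remaining lifetime at most $1/\beta$. It therefore survives beyond time $2j/\beta$ with probability at most $2^{-j}$. By a union bound, the expected total duration is $O(\log(em))=O(L)$.

Each coordinate has expected total quadratic variation one, so the covariance inequality gives (a).

For (b), assume $|c_i|<d_i$; the boundary case follows by continuity. Put $\Psi=\prod_i(d_i+c_i\xi_i(\tau))^\beta$ and $w_i=c_i/(d_i+c_i\xi_i(\tau))$. By Itô's formula, the drift of $\Psi$ is

$$\tfrac12\Psi\Big(\beta^2w^\top Uw-\beta\sum_iU_{ii}w_i^2\Big)\le0 .$$

For (c), let $Z$ be the matrix whose columns are the unfrozen $v_i$. Then $Z(I+\gamma Z^\top Z)^{-1}Z^\top\preceq\gamma^{-1}I$. The quadratic variation in direction $u$ thus grows at rate at most $|u|^2/\gamma$. Multiply by the expected duration. ∎

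### A.2 One step

Condition on the history of the batch. Let $y_i$ be the winner for trajectory $i$, let $Q_i$ be its transition law, and let $g_i$ be any functions.

The averages of $g_i$ over the initial lists are independent, with means $Q_ig_i$. Each round changes the $i$th average by $\xi_ic_i$, where $c_i$ is half the difference between its two half-list averages. So each list average is a martingale ending at $g_i(y_i)$, and $y_i\sim Q_i$.

Summing Lemma 5(a) over rounds, and iterating Lemma 5(b), gives

$$\operatorname{Var}\sum_ig_i(y_i)\le\beta^{-1}\sum_i\operatorname{Var}_{Q_i}g_i,\qquad\mathbb E\prod_ig_i(y_i)^\beta\le\prod_i(Q_ig_i)^\beta .\tag{5}$$

The second bound is for $g_i\ge0$ and uses Jensen's inequality for the initial lists.

For $g_i=\langle u,\tilde\phi_s\rangle$, the initial lists contribute variance at most $a_s^2|u|^2$, because each has at least $m$ entries. There are $O(L)$ rounds. Lemma 5(c) therefore gives

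$$\operatorname{Var}\sum_i\langle u,\tilde\phi_s^{\,i}\rangle\lesssim\frac{L^2a_s^2|u|^2}{1-\beta}.\tag{6}$$

### A.3 Proof of Theorem 1

Condition on earlier waves. Each transition has the correct law given the whole batch history, which proves part 1.

Let $F_s^i$ be the $\mathbb P$-conditional expectation of $F$ given the first $s$ steps of path $i$. The sum $\sum_iF_s^i$ is a martingale for the batch history. Apply the first bound in (5) at each step, and use independence for the tails. This proves part 2 for one wave.

For $F\ge0$, the second bound in (5) makes $\prod_i(F_s^i)^\beta$ a supermartingale. Jensen's inequality extends this through the tails. Taking $F$ to be the indicator of the complement of an event proves part 3 for one wave.

Wave sums have constant conditional means, so their variances add. Conditional bounds on missing an event multiply. ∎

## B ENCODING THE POSTERIOR INCREMENTS

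Fix a level $l$. Join two groups by an edge if their centers are within distance $3\rho_l$. For a function $u$ on groups, write $\nabla_eu$ for its difference across edge $e$.

**Lemma 6.** *There are weights $\lambda_e\ge0$ such that, for all $u$,*

$$\max_e(\nabla_eu)^2\le\sum_e\lambda_e(\nabla_eu)^2\le\sum_G\max_{e\ni G}(\nabla_eu)^2 .$$

*Proof.* Let $b_e$ be the signed incidence vectors, and let $Q=\sum_e\lambda_eb_eb_e^\top$, restricted to their span. Maximize $\log\det Q-\sum_e\lambda_e$ over $\lambda\ge0$. At the optimum $b_e^\top Q^{-1}b_e\le1$, with equality when $\lambda_e>0$. Cauchy–Schwarz gives the first inequality.

Draw a maximal spanning forest with probability proportional to the product of its edge weights. By Kirchhoff's formula, it contains $e$ with probability $\lambda_eb_e^\top Q^{-1}b_e=\lambda_e$. Root its trees and charge each edge to its child endpoint. Taking expectations gives the second inequality. ∎

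For $g\in\mathbb R^N$, let $\bar g_G$ be its group averages. Define $\Lambda_lg$ to have coordinates $|G|^{-1/2}(g_j-\bar g_G)$, for $j\in G$, and $\sqrt{\lambda_e}\,\nabla_e\bar g$.

Let $v$ have sum zero and be supported on $A_l$. The groups meeting $A_l$ are pairwise adjacent, so

$$|\langle g,v\rangle|\le\Big|\sum_G\sum_{j\in G}(g_j-\bar g_G)v_j\Big|+\|v\|_1\max_e|\nabla_e\bar g|\le\|v\|_l\,|\Lambda_lg| .$$

The map $\Lambda_lg\mapsto\langle g,\phi_s\rangle$ is therefore a well-defined linear functional of norm at most $a_s$. Its representing vector is $\tilde\phi_s$, which proves (3).

We identify $f$ with the vector $(f(x_j))_j$. Let $\sigma=(\sqrt{d\mu}-\sqrt{d\nu})^2$. Squared Hellinger distance is at most relative entropy, so data processing gives the first of the following bounds; the second is pointwise:

$$\sigma(\mathbb B)\le\varepsilon^2,\qquad\nu\le2\mu+2\sigma .\tag{7}$$

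By Lemma 6, $|\Lambda_lf|^2\le2\sum_{\text{centers }z}o(z,4\rho_l)^2$. A cell $C\in\mathcal P_l$ contains at most one center. It contains an anchor with probability at most $\min\{1,N\nu(C)\}$. Hence

$$\mathbb E|\Lambda_lf|^2\lesssim\Phi_l+N\varepsilon^2 .\tag{8}$$

## C THE SURROGATE DIFFUSION

Fix a wave with $N$ anchors. Given the anchors, let $\hat{\mathbb P}$ be the ideal path law when $X$ is a uniformly chosen anchor. Write $\hat P_s$ for its kernels and $\hat q_s$ for its posterior, the softmax over all anchors.

In this appendix and in Appendix D.1, $\mathbb E$ averages over the anchors and an independent path of law $\mathbb P^*$. The $\sigma$-field $\mathcal F_s$ is generated by the anchors and $Y_0,\dots,Y_s$. Set

$$\delta=e^{-10L},\qquad\Xi=\Phi/N+L\varepsilon^2+\delta .$$

Let $\mathcal E$ be the event that, for all anchor indices $j,j'$ and all $s<s'$,

$$|\langle x_j-x_{j'},B_{s'}-B_s\rangle|\le10\,|x_j-x_{j'}|\sqrt{(t_{s'}-t_s)L}.$$

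By a Gaussian union bound, $\mathcal E$ fails with probability at most $e^{-48L}$ under either $\mathbb P^*$ or $\hat{\mathbb P}$.

### C.1 Localization

**Lemma 7.** *On $\mathcal E$, suppose an anchor $x_*$ lies within $r_l$ of $X$. Then, for all $p\le l$, it belongs to $A_p$ and $|z_p-X|\le\rho_p/4$.*

*Proof.* With $u=|x_j-x_*|$ and $t=t_s$,

$$\begin{aligned}\ell_s(x_j)-\ell_s(x_*)&=\langle x_j-x_*,B_s+t(X-x_*)\rangle-tu^2/2\\&\le u\big(10\sqrt{tL}+t|X-x_*|-tu/2\big).\end{aligned}\tag{9}$$

The claim is immediate for $p=0$. For $p\ge1$, suppose $x_*$ belongs to $A_{p-1}$. Then the left side of (9) is nonnegative for $x_j=z_p$ and $s=s_p$. Thus $u\le20\sqrt{L/t}+2r_p$, with $t\ge\frac34 4^p$. It follows that $u+r_p\le\rho_p/4$, which proves both claims. ∎

Put $d_l=|X-z_l|$, and measure the cost of a localization failure by

$$\kappa_l=o(X,4d_l)^2\,\mathbf 1\{d_l>\rho_l\}.$$

**Lemma 8.** *$\mathbb E\kappa_l\lesssim\Xi$.*

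*Proof.* Suppose $\mathcal E$ holds and $d_l>\rho_l$. By Lemma 7, there is a smallest $p\in\{1,\dots,l\}$ for which no anchor lies within $r_p$ of $X$. Moreover, $|z_{p-1}-X|\le\rho_{p-1}/4$. The sets $A_l$ are nested, so $|z_l-z_{p-1}|\le\rho_{p-1}$. Hence $4d_l\le10\rho_p$.

The cell $C\in\mathcal P_p$ containing $X$ has no anchor, and $\kappa_l\le\omega_p(C)^2$. Theorem 1(3) now gives

$$\mathbb E\kappa_l\le\delta+\sum_{p\le l}\sum_{C\in\mathcal P_p}\omega_p(C)^2\mu(C)e^{-N\nu(C)/2}.$$

If $\nu(C)\ge\mu(C)/4$, then $\mu(C)e^{-N\nu(C)/2}\lesssim\min\{\mu(C),1/N\}$. Otherwise $\mu(C)\le4\sigma(C)$. Sum over cells and levels, using (7). ∎

### C.2 Increments under the surrogate law

Define

$$\psi_s=\langle f,\phi_s\rangle,\qquad c_l=\langle f,q^l_{s_l}\rangle\quad(l\le J),\qquad c_{J+1}=\langle f,q^J_S\rangle .$$

An expression such as $\hat P_s\psi_s$ averages over $Y_{s+1}$ with the past held fixed. Let $\mathcal G_l\in\mathcal F_{s_{l+1}}$ be the event that all norm tests in (2) pass during block $l$, and that

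$$|c_{l+1}-\langle f,q^l_{s_{l+1}}\rangle|\le\delta,\qquad\sum_{s\in\text{block }l}|\hat P_s\psi_s|\le\delta .$$

**Lemma 9.** *For every set of anchors, $\hat{\mathbb P}(\mathcal G_l^c)\lesssim\delta$.*

*Proof.* Work on $\mathcal E$. Now $X$ is itself an anchor, so Lemma 7 applies at every level.

An anchor discarded at level $p$ has distance $u>3\rho_p/4$ from $X$. For $s\ge s_p$ we have $t_su^2\ge1600L$, so the bound in (9) is at most $-400L$. Therefore

$$\|q_s^l-\hat q_s\|_1\le e^{-398L}\quad\text{and}\quad q_s^l\le2\hat q_s\qquad(s\ge s_l).\tag{10}$$

Next let $s_l\le s\le s_{l+1}$, and let $j,j'$ lie in a group that meets $A_l$. These two anchors are within $2r_l$ of each other and within $3\rho_l$ of $X$. By (1),

$$|\ell_s(x_j)-\ell_s(x_{j'})|\le2r_l\big(10\sqrt{t_sL}+3t_s\rho_l\big)\le\tfrac12 .$$

So $\hat q_s(j)\le e^{1/2}\hat q_s(G)/|G|$ on such groups. With (10), this gives $\|q^l_s\|_l\le1+2\sqrt e<5$.

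For $j\in A_l$ and $s$ in block $l$, the quantity $\ell(x_j)-\ell(X)$ changes during step $s$ by

$$\langle x_j-X,B_{s+1}-B_s\rangle-h_s|x_j-X|^2/2 .$$

Its absolute value is at most $20\rho_l\sqrt{h_sL}+2h_s\rho_l^2\le a_s/20$, because $h_s\le4^{l+1}$. Thus $|\log(q^l_{s+1}(j)/q^l_s(j))|\le a_s/10$. It follows that, coordinatewise,

$$|q^l_{s+1}-q^l_s|\le\frac{a_s}{10}\,(q^l_{s+1}+q^l_s).$$

All norm tests therefore pass on $\mathcal E$. The condition on $c_{l+1}$ follows from (10).

Finally, $\langle f,\hat q_s\rangle$ is a $\hat{\mathbb P}$-martingale, and $|\psi_s|\le1$ always. Hence

$$\hat{\mathbb E}|\hat P_s\psi_s|\le\hat{\mathbb E}|\psi_s-\langle f,\hat q_{s+1}-\hat q_s\rangle|\lesssim e^{-48L}.$$

Sum over at most $e^L$ steps and apply Markov's inequality. ∎

### C.3 The likelihood ratio

Let $w_s(x)=e^{\ell_s(x)}/\int e^{\ell_s}d\mu$. For each fixed $x$ this is a likelihood ratio, so $\mathbb Ew_s(x)=1$. The density of $\hat{\mathbb P}$ with respect to $\mathbb P^*$ on $\mathcal F_s$ is the positive martingale

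$$R_s=\frac1N\sum_jw_s(x_j).$$

**Lemma 10.** *Fix $Y_s$, and put $\alpha=\int w_s\min\{1,w_s/N\}\,d\mu$ and $\theta=\int w_s\,d\sigma$. Averaging over the anchors only,*

$$\mathbb E(1-\sqrt{R_s})^2\lesssim\alpha+\theta .$$

*Proof.* Drop the subscript $s$. If $\theta>1$, the left side is at most $1+\nu(w)\le3+2\theta$. So assume $\theta\le1$, and note that $\alpha\le1$.

Split $R=R'+R''$ according to whether $w(x_j)\le N$ or $w(x_j)>N$. By (7) and Theorem 1(1)–(2),

$$\mathbb ER''\le2(\alpha+\theta),\qquad\operatorname{Var}R'\le4(\alpha+\theta).$$

Cauchy–Schwarz gives $|\nu(w)-1|\le\theta+2\sqrt\theta$. Hence $(1-\mathbb ER')^2\lesssim\alpha+\theta$. Conclude with $(1-\sqrt R)^2\le2(1-R')^2+2R''$. ∎

Define

$$\Omega_l=o(z_l,\rho_l),\qquad\chi_l=\mathbb E\big[(1-\sqrt{R_{s_{l+1}}})^2\mid\mathcal F_{s_l}\big].$$

The next lemma weights the surrogate's error by the local oscillation of $f$.

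**Lemma 11.** *$\mathbb E[\Omega_l^2\min\{1,\chi_l\}]\lesssim\Xi$.*

*Proof.* Let $X'$ be a fresh draw from the ideal posterior given $Y_0,\dots,Y_{s_l}$. Define $\kappa_l'$ from $X'$ as $\kappa_l$ was defined from $X$; the two have the same law. Distinguishing whether $X$ and $X'$ lie within $\rho_l$ of $z_l$ gives

$$\Omega_l^2\le o(X',2\rho_l)^2+\kappa_l',\qquad o(X',2\rho_l)^2\le o(X,4\rho_l)^2+\kappa_l+\kappa_l' .\tag{11}$$

Put $s=s_{l+1}$. Given $\mathcal F_{s_l}$, the point $X'$ is independent of $X$ and of the later path. The anchors are independent of $(Y,X,X')$. Therefore

$$\begin{aligned}\mathbb E[o(X',2\rho_l)^2\chi_l]&=\mathbb E[o(X',2\rho_l)^2(1-\sqrt{R_s})^2]\\&\lesssim\mathbb E[o(X',2\rho_l)^2\min\{1,w_s(X)/N\}]+\varepsilon^2\\&\le\mathbb E[o(X,4\rho_l)^2\min\{1,w_s(X)/N\}]+2\mathbb E\kappa_l+\varepsilon^2 .\end{aligned}$$

The second line uses Lemma 10: its $\alpha$ is the posterior mean of $\min\{1,w_s(X)/N\}$, and $\mathbb E\theta=\sigma(\mathbb B)$. The third line uses (11).

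Let $C\in\mathcal P_l$ contain $X$, and let $\bar x$ be the mean of $\mu$ conditioned on $C$. Restrict the denominator of $w_s$ to $C$ and apply Jensen's inequality:

$$w_s(X)\le\mu(C)^{-1}\exp\big(\langle X-\bar x,B_s\rangle+t_sr_l^2/2\big).$$

Thus $\mathbb E[w_s(X)\mid X]\le e^{t_sr_l^2}/\mu(C)\le2/\mu(C)$. By concavity of $\min\{1,\cdot\}$, the remaining expectation is at most $2\Phi_l/N$. The first inequality in (11) and Lemma 8 complete the proof. ∎

## D PROOF OF THE ORACLE INEQUALITY

By (1), the sum of $a_s^2$ is $O(L^2)$ over one block and $O(L^3)$ over all steps. Since $\phi_s$ has sum zero and is supported on $A_l$, we also have $|\psi_s|\le a_s\Omega_l$ in block $l$.

### D.1 Residual under the ideal law

Define the block residual

$$\Delta_l=c_{l+1}-c_l-\sum_{s\in\text{block }l}(\psi_s-P_s^*\psi_s).$$

**Lemma 12.** *$\mathbb E\Delta_l^2\lesssim L^3\Xi$.*

*Proof.* All sums below run over block $l$. Both $c_l$ and $c_{l+1}$ are averages of $f$ over anchors in $A_l$, so they differ by at most $\Omega_l$. Apply Azuma's inequality conditionally on $\mathcal F_{s_l}$. For a large absolute constant $C_0$,

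$$\mathbb E\Delta_l^2\lesssim\delta+\mathbb E\min\{\Delta_l^2,C_0L^3\Omega_l^2\}.$$

Let $H_s^2=1-\mathbb E[\sqrt{R_{s+1}/R_s}\mid\mathcal F_s]$. Then $\|P_s^*-\hat P_s\|_1\le\sqrt8\,H_s$. On $\mathcal G_l$ the increments $\psi_s$ telescope, so

$$|\Delta_l|\le2\delta+\sum_s|(P_s^*-\hat P_s)\psi_s|\lesssim\delta+L\,\Omega_l\Big(\sum_sH_s^2\Big)^{1/2}.$$

Consequently,

$$\mathbb E\Delta_l^2\lesssim\delta+L^3\,\mathbb E[\Omega_l^2\Theta],\qquad\Theta=\mathbf 1_{\mathcal G_l^c}+\min\Big\{1,\sum_sH_s^2\Big\}.\tag{12}$$

Let $\mathcal D$ be the event that $R_s<1/4$ for some $s_l\le s\le s_{l+1}$. Then

$$\Theta\le2\cdot\mathbf 1_{\mathcal D}+4R_{s_{l+1}}\mathbf 1_{\mathcal G_l^c}+2\sum_s\sqrt{R_s}\,H_s^2 .$$

The process $(1-\sqrt{R_s})^2$ is a submartingale. Doob's inequality bounds the conditional probability of $\mathcal D$ by $4\chi_l$. Telescoping, and using that $R$ is a martingale, gives

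$$\mathbb E\Big[\sum_s\sqrt{R_s}\,H_s^2\,\Big|\,\mathcal F_{s_l}\Big]=\sqrt{R_{s_l}}-\mathbb E\big[\sqrt{R_{s_{l+1}}}\mid\mathcal F_{s_l}\big]\le\chi_l/2 .$$

Since also $\Theta\le2$,

$$\mathbb E[\Theta\mid\mathcal F_{s_l}]\lesssim\min\{1,\chi_l\}+\mathbb E[R_{s_{l+1}}\mathbf 1_{\mathcal G_l^c}\mid\mathcal F_{s_l}].$$

Given the anchors, the last term has mean $\hat{\mathbb P}(\mathcal G_l^c)$, which is $O(\delta)$ by Lemma 9. Substitute into (12) and apply Lemma 11. ∎

The terminal error satisfies

$$(f(X)-c_{J+1})^2\le o(X,d_J+\rho_J)^2\le o(X,2\rho_J)^2+\kappa_J .$$

Write $\zeta=\int o(x,2\rho_J)^2\mu(dx)$. Add the terminal error to the $O(L)$ block residuals and use the triangle inequality in $L^2$:

$$\mathbb E\Big(f(X)-c_0-\sum_{s<S}(\psi_s-P_s^*\psi_s)\Big)^2\lesssim\zeta+L^5\Xi .\tag{13}$$

### D.2 Residual under the frozen sampler

Given the anchors, define the path functionals

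$$\Gamma=\sum_{s<S}(\psi_s-P_s\psi_s),\qquad F=f(X)-c_0-\Gamma .$$

The functional $F$ differs from the residual in (13) by $\sum_s(P_s-P_s^*)\psi_s$. By Cauchy–Schwarz, Pinsker's inequality and the chain rule for relative entropy, this sum has $\mathbb P^*$-second moment at most

$$2\varepsilon^2\sum_sa_s^2\lesssim L^3\varepsilon^2 .$$

Under $\mathbb P$, the sum $\Gamma$ is a martingale with increments bounded by $2a_s$. By Azuma's inequality, truncating $F^2$ at a large multiple of $L^4$ changes its mean by $O(\delta)$. Apply the analogue of (7) for $\mathbb P$ and $\mathbb P^*$ to the truncated function. This gives

$$\mathbb E_{\mathbb P}F^2\lesssim\mathbb E_{\mathbb P^*}F^2+L^4\varepsilon^2+\delta .$$

Averaging over the anchors and using (13),

$$\mathbb E\big[\mathbb E_{\mathbb P}F^2\big]\lesssim\zeta+L^5\Xi .\tag{14}$$

### D.3 Summing over waves

Condition on earlier waves, so that $c_0$ is constant. Over the current wave,

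$$\sum_if(X^i)=mc_0+\sum_i\Gamma(W^i)+\sum_iF(W^i).$$

The first sum on the right is a martingale in $s$ for the batch history. By (3), (6) and (8), its expected conditional variance is at most a constant times

$$\frac{L^4}{1-\beta}\sum_l\mathbb E|\Lambda_lf|^2\lesssim\frac{L^4}{1-\beta}\,(\Phi+LN\varepsilon^2).$$

By Theorem 1(2), (14) and $m\le N$, the second sum has expected conditional variance

$$O\big(m\zeta+L^5(\Phi+LN\varepsilon^2+N\delta)\big).$$

Wave sums have constant conditional means, so these variances add. There are $O(L)$ waves, and their values of $N$ sum to at most $2M$. The first trajectory contributes at most $1$, and $L^5M\delta\lesssim1$. This proves Theorem 2. ∎

## E RATES AND LOWER BOUNDS

### E.1 Proof of Corollary 3

Cells of zero mass contribute nothing to $\Phi$. Also $\rho_J\le200\sqrt{L/T}$.

**Part 1.** Let $f$ assign a bit to each category. If $10\rho_l\le\Delta/3$, use cells that each lie within one of the $k$ sets. Then $\Phi_l=0$. Otherwise $r_l\ge10^{-8}\Delta/L$, so the $k$ sets are admissible cells and $\Phi_l\le k$. The condition on $T$ gives $\zeta=0$.

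Apply Theorem 2 and average over independent fair bits. Since $\sum_cN_c=M$, the average variance equals $\frac14\sum_c\operatorname{Var}N_c$.

**Part 2.** Here $\omega_l\lesssim Lr_l$ and $M\zeta\lesssim L$. For $r_l\ge M^{-1/d}$, the covering gives $\Phi_l\lesssim AL^2r_l^{2-d}$. For smaller $r_l$, use $\Phi_l\lesssim L^2Mr_l^2$. Both geometric series sum to $O_A(L^2M^{1-2/d})$.

**Part 3.** Partition the support into Voronoi cells of a maximal set with pairwise distances greater than $r_l/2$. Each cell has diameter at most $r_l$ and mass at least $(r_l/4)^d/A$. Cells with $\omega_l\ne0$ lie within $11\rho_l$ of the boundary of $E$. Hence

$$\Phi_l\le11A\rho_l\min\{M,A(4/r_l)^d\}.$$

These terms sum to $O_{A,d}(LM^{1-1/d})$. Finally, $M\zeta\le2AM\rho_J\lesssim A\sqrt L$. ∎

### E.2 Proof of Proposition 4

**Part 1.** Each integer count differs from its mean by at least $1/2$.

**Part 2.** Divide the cube into between $2M$ and $2^{d+1}M$ congruent subcubes. On each, take the distance to its boundary and multiply by an independent fair sign. Let $f$ be $1/2$ plus half of this function, extended to $\mathbb B$ by projection onto the cube.

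At least $M$ subcubes contain no output. Averaged over the signs, each contributes $\Omega(M^{-2/d})$ to $(\sum_if(X^i)-M\nu(f))^2$. Some fixed choice of signs attains the average.

**Part 3.** Label the atoms $0$ and $1$, and use exact transitions. Choose a set of terminal states of probability $\theta$, and split it into $Q$ bins of equal probability. On bin $j$, let the tail be the equal mixture of the exact posterior and the point mass at a label $b_j$. Elsewhere use the exact posterior. Then $\varepsilon^2\le\theta\log2$.

Draw the $b_j$ as independent fair bits, and let $N_1$ count outputs labeled $1$. Exact marginals give

$$\mathbb E[N_1\mid b]=\text{const}+\frac{M\theta}{2Q}\sum_jb_j .$$

So $N_1$ has covariance $M\theta/8$ with $\sum_j(b_j-\frac12)$. Bits that the procedure never reads remain fair given its run, and can be removed from this sum. The procedure reads at most $M\theta$ bits in expectation. The remaining sum is a stopped martingale with second moment at most $M\theta/4$.

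Cauchy–Schwarz gives $\operatorname{Var}N_1\ge M\theta/16$. The variance of $\mathbb E[N_1\mid b]$ tends to zero as $Q\to\infty$. Hence some fixed $b$ has conditional variance at least $M\theta/20$.

**Part 4.** For $a\ne b$, let $\mu_{ab}$ be uniform on $(\pm e_a\pm e_b)/\sqrt2$. Use the exact posterior tail, sampled coordinatewise. The sampler then acts on each coordinate separately.

The final sign $F_a^i$ of an active coordinate $a$ is a function of that coordinate's inputs in trajectory $i$. This function does not depend on $b$, so $F^i_a$ is defined for every $a$. Within one trajectory these signs are independent and fair. The count of outputs with equal signs in coordinates $a$ and $b$ is $\frac12(M+\sum_iF_a^iF_b^i)$. As in Welch (1974),

$$\sum_{a\ne b}\Big(\sum_iF_a^iF_b^i\Big)^2=\sum_{i,j}\langle F^i,F^j\rangle^2-DM^2\ge MD(D-M).$$

Take expectations and average over the $D(D-1)$ ordered pairs. Some pair has count variance at least $\frac M4\cdot\frac{D-M}{D-1}\ge\frac M8$. ∎
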